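# GLOBALLY OPTIMAL NONNEGATIVE FACTORIZATION OF DENSE DATA USING LARGE-PENALTY ADMM FROM A PERTURBED RANK-ONE START

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Existing analyses of the alternating direction method of multipliers (ADMM) for nonnegative matrix factorization (NMF) guarantee KKT points. We give conditions under which it finds a global minimizer. Suppose the data matrix has positive leading singular vectors, incoherent remaining ones, and a spectrum meeting mild gap and conditioning requirements. Suppose also that $\sigma_1/\sigma_2$ exceeds the inner dimension $K$ by an incoherence and a logarithmic factor. Start ADMM at a suitable random perturbation of the best rank-one fit, with penalty $\rho\ge CK$. Then, with high probability, its iterates converge to a global minimizer. Alternating nonnegative least squares does the same, at an explicit rate. The assumptions hold with high probability for the usual $N\times N$ benchmark, a noisy product of uniform random matrices of inner dimension $R\le N/2$, whenever $2\le K\le cR/\log^3N$.

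***Index Terms*—** Nonnegative Matrix Factorization, ADMM, Global Optimality, Random Initialization.

## 1. INTRODUCTION

Given $M\in\mathbb R^{N\times Q}$ and $K\ge2$, NMF seeks $X\in\mathbb R^{N\times K}$ and $Y\in\mathbb R^{K\times Q}$ solving
$$\min\ f(X,Y)=\tfrac12\|XY-M\|_F^2,\quad\text{s.t. }X\ge0,\ Y\ge0.\tag{1.1}$$
The problem is strongly NP-hard already for $K=2$ [1]. It can have spurious local minima even when an exact factorization of rank two exists [2].

Two standard solvers are alternating nonnegative least squares (ANLS) [3, 4] and the ADMM of Boyd *et al* [5]. Hajinezhad, Chang, Wang, Shi and Hong [6] studied the convergence of the latter to KKT points. Later work treats more general models, again with stationarity as the conclusion [7, 8]. Known global guarantees rely on separability or algebraic search [9], on a start near planted factors [10], or on rank-one data [2].

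Stationarity does not explain the quality of the solutions seen in practice. On noisy products of uniform random matrices, four of the five methods in [6, Table 1] stop at errors within $0.15\%$ of one another. For the same model, Lu *et al* [11] observe that nonnegative factors attain the error of the truncated SVD. These experiments suggest that the local methods may be solving (1.1) globally.

We prove such a statement for both ADMM and ANLS. Theorem 3.1 gives deterministic conditions on $M$, and Theorem 4.1 verifies them for the model above, with $K$ as large as a multiple of $N/\log^3N$. To our knowledge, these are the first guarantees of global optimality for either method from a randomized start at growing rank. The conditions allow spurious local minima (Proposition 4.1), so the proof has to follow the trajectory. It shows that a sign symmetry of the start keeps every subsequent iterate strictly positive.

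The results assume exact subproblem solutions and the start described in Section 2. For ADMM they require $\rho\ge CK$, which excludes the value $\rho=1.1$ used in [6], and we do not bound the length of its transient phase. The constants are not explicit, so we do not certify the particular sizes tested in [6].

That a trajectory can stay incoherent without being forced to is a theme of [12], which also uses random signs, for phase retrieval. We also draw on the link between alternating least squares and subspace iteration [13], Łojasiewicz length estimates [14], and the stable manifold method [15].

## 2. THE ALGORITHM

The two methods are as follows.

> **Algorithm 1. ADMM for Problem (1.1)** [5, 6]
>
> **Initialize:** $X^0,Z^0,\Lambda^0$. **Repeat:**
> $$Y^{r+1}=\arg\min_{Y\ge0}\|Z^r-X^rY+\Lambda^r/\rho\|_F^2,$$
> $$(X,Z)^{r+1}=\arg\min_{X\ge0,\,Z}\|Z-M\|_F^2+\rho\|Z-XY^{r+1}+\Lambda^r/\rho\|_F^2,$$
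> $$\Lambda^{r+1}=\Lambda^r+\rho(Z^{r+1}-X^{r+1}Y^{r+1}).$$

> **Algorithm 2. ANLS for Problem (1.1)**
>
> **Initialize:** $X^0$. **Repeat:**
> $$Y^{r+1}=\arg\min_{Y\ge0}f(X^r,Y),\qquad X^{r+1}=\arg\min_{X\ge0}f(X,Y^{r+1}).$$

**The data.** Let $M=\sum_{m=1}^n\sigma_mu_mv_m^T$ be an SVD. We assume $n\ge K$, $\sigma_1>\dots>\sigma_n>0=\sigma_{n+1}$, and $u_1,v_1>0$. Write $M_K$ for the sum of the first $K$ terms, and put $E=(M-M_1)/\sigma_2$. We use three parameters:

- $\theta$ is the smallest entry of $u_1$ and $v_1$.
- $g=\min_{2\le m<n}(\sigma_m^2-\sigma_{m+1}^2)/\sigma_2^2$, with $g=1$ if $n=2$.
- The incoherence $\mu\ge1$ is the least number such that, entrywise,
$$\sigma_m|u_m|\le\sqrt\mu\,\sigma_2u_1,\qquad\sigma_m|v_m|\le\sqrt\mu\,\sigma_2v_1\qquad(m\ge2).\tag{2.2}$$

The parameters $\theta$ and $g$ will enter our condition only through logarithms.

**The start.** Put $k=K-1$ and $t=1/\rho$. Fix $O\in\mathbb R^{K\times k}$ with orthonormal columns orthogonal to the all-ones vector $\mathbf 1$. Draw a standard Gaussian $\Gamma\in\mathbb R^{Q\times k}$ and, independently, $\Omega$ uniformly from the Frobenius unit ball of $\mathbb R^{Q\times N}$. Let $U=E\Gamma(\Gamma^TE^TE\Gamma)^{-1/2}$. For a size $\delta>0$, Algorithm 1 starts from
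$$X^0=u_1\mathbf 1^T+\delta tUO^T,\qquad Z^0=M_1+\sigma_2t^2E\Omega E,\qquad\Lambda^0=M-Z^0,\tag{2.3}$$
and Algorithm 2 from $X^0=u_1\mathbf 1^T+\delta UO^T$. Only the leading singular triple of $M$ has to be computed. Neither method needs $X^0\ge0$.

Let $s_{\min}$ denote the smallest singular value. For $\kappa\ge1$ set
$$p_\kappa=\Pr\{s_{\min}(U^TE)<1/\kappa\}.$$
This is zero for $\kappa\ge\sigma_2/\sigma_n$. In Section 4.1 it will be small for an absolute constant $\kappa$.

## 3. CONVERGENCE ANALYSIS

We study the *free iteration*, obtained by dropping the sign constraints, and then show that the actual algorithm coincides with it. There are four steps:

1. The free factors stay well conditioned.
2. The free trajectory has polynomially bounded length.
3. Its limit is almost surely optimal.
4. With high probability, the whole trajectory after the start is positive.

Here $\|\cdot\|$ is the Euclidean or operator norm and $\dagger$ is the pseudoinverse. In this section the constants $C,C_0$, and those in $O(\cdot)$, depend only on $\kappa$.

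Use the coordinates given by $u_2,\dots,u_n$ and $v_2,\dots,v_n$. Then $E$ is an invertible diagonal matrix of norm one, and $U,\Gamma,\Omega$ are replaced by their compressions. Until Theorem 3.1, the symbols $X^r,Y^r,Z^r,\Lambda^r$ denote free iterates for the data $E$ and inner dimension $k$. Let $P^r=X^rY^r$, let $\Pi_r$ project onto the row space of $Y^r$, and write $\Pi_r^\perp=I-\Pi_r$.

For Algorithm 1 take $X^0=tU$, $Y^0=0$, $Z^0=t^2E\Omega E$ and $\Lambda^0=E-Z^0$. The optimality conditions give $\Lambda^r=E-Z^r$ and
$$Y^{r+1}=(X^r)^\dagger\big(E-(1-t)\Lambda^r\big),\quad X^{r+1}=(E+t\Lambda^r)(Y^{r+1})^\dagger,\quad\Lambda^{r+1}=\frac{(E+t\Lambda^r)\Pi_{r+1}^\perp}{1+t}.\tag{3.4}$$
For Algorithm 2 we have $X^0=U$, $Y^{r+1}=(X^r)^\dagger E$ and $X^{r+1}=E(Y^{r+1})^\dagger$.

Let a bar denote the return to the original coordinates. Because $[\mathbf 1,O]^T$ has inverse $[\mathbf 1/K,O]$, substitution shows that the free iterates for $M$, from the start of Section 2, are
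$$\hat X^r=u_1\mathbf 1^T+\delta\bar X^rO^T,\qquad\hat Y^r=\frac{\sigma_1}K\mathbf 1v_1^T+\frac{\sigma_2}\delta O\bar Y^r,\tag{3.5}$$
with multiplier $\sigma_2\bar\Lambda^r$ for Algorithm 1.

We record the descent of Algorithm 1. Put $D^r=\Lambda^r-\Lambda^{r-1}$ and $\Delta^r=Y^{r+1}-Y^r$, so that $Z^r-P^r=tD^r$ for $r\ge1$. As in [6, (3.16)], the augmented Lagrangian at iterate $r$ equals
$$L_r=\tfrac12\|E-P^r\|_F^2+\tfrac{\rho-1}2\|Z^r-P^r\|_F^2.$$
Each primal step minimizes a quadratic exactly, and the dual step adds $t\|D^{r+1}\|_F^2$. Hence, for $\rho\ge4$,
$$d_r^2:=L_r-L_{r+1}=\tfrac\rho2\|X^r\Delta^r\|_F^2+\tfrac\rho2\|b^r\|_F^2+(\tfrac12-t)\|D^{r+1}\|_F^2,\tag{3.6}$$
where $b^r=Z^{r+1}-Z^r-(X^{r+1}-X^r)Y^{r+1}$. (This keeps a cross term that is absent from [6, (3.13)].) Since $2L_0\le\|E\|_F^2+1$ and $2L_r\ge\|E\|_F^2-k$,
$$\sum\nolimits_rd_r^2\le K/2.\tag{3.7}$$

We now take the first step.

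**Lemma 3.1** *Assume $s_{\min}(U^TE)\ge1/\kappa$, and for Algorithm 1 assume $\rho\ge C_0K$ with $C_0$ large enough. Then the free iteration is defined for all $r$. For $r\ge1$, the singular values of $X^r$ and $Y^r$ lie in $[1/C,C]$, and*
$$\|E^{-1}X^r\|+\|Y^rE^{-1}\|\le C.\tag{3.8}$$

**Proof.** For Algorithm 2, the updates give $(X^r)^T(X^{r+1}-X^r)=0$ for $r\ge0$ and $\Delta^r(Y^r)^T=0$ for $r\ge1$. Both Gram matrices therefore increase in the semidefinite order. Thus $\|Y^{r+1}E^{-1}\|=\|(X^r)^\dagger\|\le1$ and $\|E^{-1}X^r\|=\|(Y^r)^\dagger\|\le\kappa$, which gives all the claims.

Now consider Algorithm 1. Induction in (3.4) gives $\|\Lambda^r\|\le\|E^{-1}\Lambda^r\|\le2$. Define
$$B_r=Y^r(Y^r)^T,\qquad V_r=(Y^r)^TB_r^{-1/2},\qquad S_r=V_r^TE^2V_r.$$
We prove by induction that
$$(2\kappa)^{-2}I\preceq B_r\preceq4I,\qquad S_r\succeq(2\kappa)^{-2}I.\tag{3.9}$$
Since $\|Y^1-U^TE\|\le t$, the singular values of $Y^1$ lie in $[1/\kappa-t,1+t]$. Also $s_{\min}(EV_1)\ge s_{\min}(U^TEV_1)\ge1/\kappa-2t$. So (3.9) holds at $r=1$ with a margin depending only on $\kappa$.

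Suppose it holds for $1\le r\le T$. For these $r$, (3.4) shows that $X^r$ has singular values in $[1/C,C]$ and that
$$\Delta^r=t(X^r)^\dagger(\Lambda^r+D^r),\qquad\|\Delta^r\|\le Ct.\tag{3.10}$$
In particular $Y^{T+1}$ is well conditioned, and $\|\Pi_{r+1}-\Pi_r\|\le C\|\Delta^r\|$. Subtracting consecutive updates in (3.4) gives
$$\|D^{r+1}\|\le t\|D^r\|+C\|\Delta^r\|,\qquad\|X^{r+1}-X^r\|\le C(\|\Delta^r\|+t\|D^r\|)\le Ct.\tag{3.11}$$
Put $e_1=t$ and $e_r=\|\Delta^r\|^2+\|\Delta^{r-1}\|^2+\|D^r\|^2$ for $r\ge2$. By (3.6) and (3.7), $\sum_{r=1}^T\|\Delta^r\|^2\le CtK$. Then (3.11) yields
$$\sum\nolimits_{r=1}^Te_r\le CtK.\tag{3.12}$$

*Drift of $B_r$.* We have $\Lambda^r\Pi_r=0$ for $r\ge1$. For $r\ge2$, (3.10) therefore gives
$$\Delta^r\Pi_r=-t(X^r)^\dagger\Lambda^{r-1}(\Pi_r-\Pi_{r-1})=-\big(\Delta^r-2t(X^r)^\dagger D^r\big)(\Pi_r-\Pi_{r-1}).$$
So $\Delta^r\Pi_r=O(e_r)$, which also holds for $r=1$. Consequently $B_{r+1}-B_r=O(e_r)$.

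*Drift of $S_r$.* Drop the index $r$ and put $A=B^{-1/2}\Delta$. We have $EV=PV+tDV$ and $E\Pi^\perp=\Lambda+tD\Pi^\perp$. By (3.10), $(PV)^T(\Lambda+D)=\rho(PV)^T(PV)A$. Since $\rho\|A\|\le C$, these identities give
$$V^TE^2\Pi^\perp=\rho SA+O(\|D\|).\tag{3.13}$$
The columns of $V'=V+A^T$ span the row space of $Y^{r+1}$. As $AV=O(e_r)$, we have $V'^TV'=I+O(e_r)$. Using (3.13) and $\rho^2\|A\|^4=O(e_r)$,
$$V'^TE^2V'=S+\rho(SAA^T+AA^TS)+O(e_r)=(I+\rho AA^T)S(I+\rho AA^T)+O(e_r).$$
The last product is at least $\lambda_{\min}(S)I$. Hence $\lambda_{\min}(S_{r+1})\ge\lambda_{\min}(S_r)-Ce_r$.

By (3.12), the two drift estimates prove (3.9) at $T+1$ when $C_0$ is large. This completes the induction.

*The bound (3.8).* Its first term is controlled by $E^{-1}X^r=(I+tE^{-1}\Lambda^{r-1})(Y^r)^\dagger$. For the second, put $\Theta^r=Y^rE^{-1}$ and note that $Z^r=(P^r+tZ^{r-1})/(1+t)$. With $w_j=t^j/(1+t)^{j+1}$, the $Y$-update becomes
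$$\Theta^{r+1}=(1-t)\sum_{j=0}^{r-1}w_j(X^r)^\dagger X^{r-j}\Theta^{r-j}+O(t).$$
By (3.11), $\|(X^r)^\dagger X^{r-j}\|\le1+Cjt$. Moreover $\sum_{j\ge0}w_j=1$ and $\sum_{j\ge0}jw_j=t$. Therefore
$$\|\Theta^{r+1}\|\le(1-t/2)\max_{1\le j\le r}\|\Theta^j\|+Ct.$$
Since $\|\Theta^1\|\le2$, we obtain $\|\Theta^r\|\le C$. **Q.E.D.**

The second step bounds the length
$$\mathcal L=\sum_{r\ge1}\big(\|X^{r+1}-X^r\|+\|Y^{r+1}-Y^r\|\big).$$
For $J\subset\{2,\dots,n\}$ let $\Pi_J$ be the coordinate projector, and put $J_*=\{2,\dots,K\}$. Let $\Gamma_1$ consist of the rows of $\Gamma$ in $J_*$ and $\Gamma_2$ of the others. Put $\chi=\|\Gamma_2\Gamma_1^{-1}\|$.

**Lemma 3.2** *Under the assumptions of Lemma 3.1, the free iterates converge R-linearly. Moreover:*

1. *For Algorithm 1, $\mathcal L\le C\rho^4/g^3$, and $(\Pi_r,P^r,\Lambda^r)\to(\Pi_J,E\Pi_J,E\Pi_J^\perp)$ for some $J$ with $|J|=k$.*
2. *For Algorithm 2, $\mathcal L\le C\chi/g$ and $\|P^r-E\Pi_{J_*}\|\le\chi(\sigma_{K+1}/\sigma_K)^{2r}$.*

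**Proof.** In Algorithm 2 the row space of $Y^r$ is spanned by the columns of $E^{2r}\Gamma$. Hence $\|\Pi_r-\Pi_{J_*}\|\le\chi(\sigma_{K+1}/\sigma_K)^{2r}$. The claims follow from $P^r=E\Pi_r$, $\Delta^r=Y^{r+1}(\Pi_{r+1}-\Pi_r)$ and $\|X^{r+1}-X^r\|\le C\|\Delta^r\|$.

For Algorithm 1 and $r\ge1$, we have $b^r-X^r\Delta^r=t(D^{r+1}-D^r)$. So (3.6) gives
$$\|\Delta^r\|_F\le C\sqrt t\,d_r,\qquad\|D^r\|_F\le C\sqrt\rho\,d_r.$$
By (3.11), $\mathcal L\le C\sum_{r\ge1}d_r$. By (3.13) and $k\le\rho$,
$$\|E^2\Pi_r-\Pi_rE^2\|_F\le\sqrt{2k}\,\|V_r^TE^2\Pi_r^\perp\|\le C\rho d_r.$$
The off-diagonal part of $\Pi_r$ thus has Frobenius norm $\beta\le C\rho d_r/g$. Its diagonal entries $\pi_m$ satisfy $\sum_m\pi_m(1-\pi_m)=\beta^2$. Rounding them to $0$ or $1$ changes them by at most $2\beta^2$ in total, and defines an index set $J_r$. Also
$$L_r=\tfrac12\operatorname{tr}(E^2\Pi_r^\perp)+O(t\|D^r\|_F^2).$$
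Write $L(J)=\frac12\operatorname{tr}(E^2\Pi_J^\perp)$. With $\Upsilon=C\rho/g\ge1$ we conclude that
$$\|\Pi_r-\Pi_{J_r}\|_F\le\Upsilon d_r,\quad\|\Pi_{r+1}-\Pi_r\|_F\le\Upsilon d_r,\quad|L_r-L(J_r)|\le\Upsilon^2d_r^2.\tag{3.14}$$

Call $r$ *slow* if $\Upsilon d_r\le1/4$. By (3.7), at most $8K\Upsilon^2$ indices are not slow, and they contribute at most $2K\Upsilon$ to $\sum d_r$.

On a run of consecutive slow indices, (3.14) forces $J_r$ to be a fixed set $J$. Put $\phi_r=L_r-L(J)$ and $\omega(x)=\operatorname{sign}(x)\sqrt{|x|}$. For $r$ in the run, both $|\phi_r|$ and $|\phi_{r+1}|$ are at most $2\Upsilon^2d_r^2\le1/8$. Since $\phi_r-\phi_{r+1}=d_r^2$,
$$\omega(\phi_r)-\omega(\phi_{r+1})\ge d_r/(3\Upsilon).$$
Each run therefore contributes at most $3\Upsilon$. In total, $\sum d_r\le CK\Upsilon^3\le C\rho^4/g^3$.

The last run is infinite. On it $\Pi_r\to\Pi_J$, so $|J|=k$, and $0\le\phi_{r+1}\le(1-\Upsilon^{-2})\phi_r$. Thus $d_r$ decays geometrically and all variables converge R-linearly. Their limits follow from (3.4). **Q.E.D.**

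The third step identifies $J$.

**Lemma 3.3** *In Lemma 3.2(1), $J=J_*$ except on an event of probability zero.*

**Proof.** We may assume $n>K$. For $r\ge1$, the state $(\operatorname{col}X^r,\operatorname{row}Y^r,\Lambda^r)$ lies in the manifold of triples $(\mathcal X,\mathcal Y,\Lambda)$ with $\dim\mathcal X=\dim\mathcal Y=k$ and $\Lambda\mathcal Y=0$. By (3.4), the next state is a rational function $\Psi(\mathcal X,\Lambda)$. Let $\Phi$ be the resulting map on states. Each $J$ gives a fixed point.

Split $E=\operatorname{diag}(E_1,E_2)$ according to $J$, and use the chart
$$\mathcal X=\operatorname{col}\begin{bmatrix}I\\x\end{bmatrix},\qquad\mathcal Y=\operatorname{row}[I,\ y],\qquad\Lambda=\begin{bmatrix}E_1p\\E_2+q\end{bmatrix}[-y^T,\ I].$$
Linearize (3.4) at the origin. This gives $q^+=tq/(1+t)$. For $i\in J$, $j\notin J$ and $s=\sigma_j/\sigma_i$, it also gives a separate system in the entries $(y_{ij},x_{ji},p_{ij})$:
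$$y^+=tsx-(1-t)p,\qquad x^+=s\big((1+t)y^+-ty\big),\qquad p^+=\frac{tp-y^+}{1+t}.$$
This system is injective, so $D\Phi$ is invertible at the fixed point. A number $z>1$ is an eigenvalue if
$$z=ts^2\,\frac{(1+t)z-t}z+\frac{(1-t)z}{(1+t)z-t}.$$
If $J\ne J_*$, some pair has $s>1$. The right side then exceeds $1$ at $z=1$ and is bounded as $z\to\infty$, so such an eigenvalue exists.

We apply the center-stable manifold theorem (see [15]). At a fixed point of a local diffeomorphism with an eigenvalue of modulus above one, the points whose orbits stay in a small neighborhood lie in a submanifold of positive codimension. Every orbit with $J\ne J_*$ thus enters a fixed null set.

The charts above have full measure. In them $\Phi$ and $\Psi$ are rational, and each has a surjective derivative at one point. They are therefore submersions almost everywhere, so preimages of null sets are null. The law of $(\operatorname{col}U,\Lambda^0)$ is absolutely continuous, and a countable union over entry times proves the claim. **Q.E.D.**

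We can now prove the main result.

**Theorem 3.1** *For every $\kappa\ge1$ there is a constant $C_*$ with the following property. Let $M$ and the start be as in Section 2, and let $0<\varepsilon<1$. For Algorithm 1 let $\rho\ge C_*K$; for Algorithm 2 read $\rho=1$ below. Put $\ell=1+\log\frac{\rho}{g\theta\varepsilon}$, and assume*
$$C_*K\sqrt{\mu\ell}\,\frac{\sigma_2}{\sigma_1}\le\delta\le\frac1{C_*\sqrt{\mu\ell}}.\tag{3.15}$$
*Such a $\delta$ exists whenever $\sigma_1/\sigma_2\ge C_*^2K\mu\ell$. Then each of the following holds with probability at least $1-\varepsilon-p_\kappa$:*

1. *The iterates of Algorithm 1 converge R-linearly. The limiting factors are positive, have product $M_K$, and form a global minimizer of (1.1).*
2. *The same is true of Algorithm 2, and for all $r\ge1$,*
$$\|X^rY^r-M_K\|\le8N^3\varepsilon^{-2}\sigma_2(\sigma_{K+1}/\sigma_K)^{2r}.$$

**Proof.** We keep the notation of the lemmas. Let $\mathcal G$ be the event $s_{\min}(U^TE)\ge1/\kappa$. For Algorithm 2, include in $\mathcal G$ the condition $\chi\le8N^3/\varepsilon^2$.

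This extra condition fails with probability at most $\varepsilon/2$. Indeed, the distance from a row of $\Gamma_1$ to the span of the others is the absolute value of a standard Gaussian. So $\|\Gamma_1^{-1}\|_F\le4k^{3/2}/\varepsilon$ except with probability $\varepsilon/4$. By Markov's inequality, $\|\Gamma_2\|_F^2\le4Nk/\varepsilon$ except with probability $\varepsilon/4$.

Let $\Sigma$ be a diagonal matrix of independent uniform signs $\xi_2,\dots,\xi_n$. The substitution $(\Gamma,\Omega)\mapsto(\Sigma\Gamma,\Sigma\Omega\Sigma)$ preserves the law of the start and the event $\mathcal G$. Since $\Sigma E\Sigma=E$, it changes the entire free trajectory to $(\Sigma X^r,Y^r\Sigma)$. We may thus fix a start in $\mathcal G$ and use only the randomness of the signs.

Let $o_l^T$ be row $l$ of $O$. After the substitution, entry $(i,l)$ of $\bar X^rO^T$ equals
$$\sum_{m\ge2}\xi_m\,u_m(i)\,(X^ro_l)_m.$$
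By (2.2) and (3.8), the coefficients have Euclidean norm at most
$$\sqrt\mu\,u_1(i)\,\|E^{-1}X^ro_l\|\le C\sqrt\mu\,u_1(i).$$
Likewise, entry $(l,j)$ of $O\bar Y^r$ is a signed sum whose coefficients have norm at most $C\sqrt\mu\,v_1(j)$.

Choose at most $1+\mathcal L/\theta$ iterates so that every iterate with $r\ge1$ is within distance $\theta$ of a chosen one. This choice does not depend on the signs. We have $K,N,Q\le\theta^{-2}$, so by Lemma 3.2 the chosen iterates have at most $e^{C\ell}$ entries in total. Apply Hoeffding's inequality to each entry and take a union bound. Passing to any other iterate changes an entry by at most $\theta$. Hence, except with probability $\varepsilon/2$,
$$|(\bar X^rO^T)_{il}|\le C\sqrt{\mu\ell}\,u_1(i),\qquad|(O\bar Y^r)_{lj}|\le C\sqrt{\mu\ell}\,v_1(j)$$
for all $i,j,l$ and all $r\ge1$.

For $C_*$ large, (3.5) and (3.15) now give
$$\hat X^r\ge\tfrac12u_1\mathbf 1^T,\qquad\hat Y^r\ge\tfrac{\sigma_1}{2K}\mathbf 1v_1^T\qquad(r\ge1).$$
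Each free subproblem is strictly convex, and its minimizer is feasible. By induction, the constrained algorithm produces exactly these iterates.

By Lemmas 3.2 and 3.3 they converge at the stated rates, and the limiting product is $M_K$. No matrix of rank at most $K$ is closer to $M$ in Frobenius norm, so the limit solves (1.1) globally. **Q.E.D.**

## 4. RESULTS FOR SYNTHETIC DATA

All constants in this section are absolute.

### 4.1. The random product model

The synthetic data of [6, 11] have the form
$$M=WH+\tau G,\tag{4.16}$$
where $W\in\mathbb R^{N\times R}$ and $H\in\mathbb R^{R\times N}$ have $\mathsf{Uniform}(0,1)$ entries, $G$ is standard Gaussian, and all entries are independent. We assume
$$1/N\le\tau\le1,\qquad R\le N/2,\qquad2\le K\le c_0R/\log^3N,\tag{4.17}$$
with $c_0$ sufficiently small. In particular, $N$ and $R/\log^3N$ are large.

We use three known facts. In the first two, the entries are independent, centered, of unit variance and uniformly subgaussian.

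- **(F1)** [16] With probability at least $1-2e^{-cN}$, an $N\times R$ matrix of identically distributed such entries, with $R\le N/2$, has all singular values in $[c\sqrt N,C\sqrt N]$. The upper bound also holds for $R=N$.
- **(F2)** (Hanson–Wright [17]) A vector $\zeta$ of such entries satisfies
$$\Pr\{|\zeta^TB\zeta-\operatorname{tr}B|>s\}\le2\exp\big(-c\min(s^2/\|B\|_F^2,\ s/\|B\|)\big).$$
- **(F3)** [18] A uniform point of a ball of radius $a$ in $\mathbb R^d$ is within distance $s$ of the zero set of a nonzero polynomial of degree $D$ with probability at most $CdDs/a$.

**Lemma 4.1** *With probability $1-O(1/N)$, the matrix (4.16) satisfies the assumptions of Section 2, and*
$$\sigma_1\asymp RN,\quad\sigma_2\asymp N,\quad\theta\ge c/\sqrt N,\quad g\ge N^{-15},\quad p_\kappa\le1/N$$
*for an absolute constant $\kappa$.*

**Proof.** Let $\tilde W,\tilde H$ be the centered matrices and $\Pi_0=I-\mathbf 1\mathbf 1^T/R$. Then $M=ab^T+F$, where
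$$a=W\mathbf 1/\sqrt R,\qquad b=H^T\mathbf 1/\sqrt R,\qquad F=\tilde W\Pi_0\tilde H+\tau G.$$
Work on the event that (F1) holds for $\sqrt{12}\tilde W$, $\sqrt{12}\tilde H^T$ and $G$, and that the entries of $a,b$ lie in $[\sqrt R/4,\sqrt R]$. By Hoeffding's inequality, it has the required probability.

On this event $\|F\|\le CN$, and the rows and columns of $F$ have norm at most $C\sqrt{RN}$. Weyl's inequalities give
$$\sigma_1\asymp RN,\qquad cN\le\sigma_{R-2}\le\sigma_2\le CN,\qquad\sigma_{R+1}\le C\sqrt N.$$

*Positivity.* Choose the sign of $v_1$ so that $b^Tv_1\ge0$. The identity $\sigma_1u_1=(b^Tv_1)a+Fv_1$ gives $b^Tv_1\ge c\sqrt{RN}$. It then gives $\sigma_1u_1(i)\ge cR\sqrt N-C\sqrt{RN}$, so $u_1\ge c/\sqrt N$. Now $a^Tu_1>0$, and the same argument applies to $v_1$.

*Conditioning.* Both $B=E$ and $B=E^TE$ satisfy $\|B\|=1$ and $\|B\|_F^2\asymp R$. Apply (F2) on a $\frac14$-net of the unit sphere of $\mathbb R^k$, of size at most $9^k$. Except with probability $e^{-cR}$ over $\Gamma$, we get $\|B\Gamma x\|^2\asymp R$ for all unit $x$. Therefore
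$$s_{\min}(U^TE)=\min_{x\ne0}\|E^TE\Gamma x\|/\|E\Gamma x\|\ge c.$$

*Gaps.* The discriminant of $M^TM$ is a nonzero polynomial in $M$ of degree below $2N^2$. If two singular values differ by at most $s$, then $M$ is within Frobenius distance $s$ of its zero set. The law of $\tau G$ is a mixture of uniform laws on balls, with radius $\tau$ times a chi variable with $N^2+2$ degrees of freedom. So (F3) bounds this probability by $CN^4s/\tau$. Taking $s=N^{-6}$ gives $g\ge s^2/\sigma_2^2\ge N^{-15}$. **Q.E.D.**

For the incoherence we adapt the resolvent method of Erdős, Schlein and Yau [19]. We choose the spectral window adaptively, so that no limiting density is needed.

**Lemma 4.2** *With probability $1-O(1/N)$, $\mu\le C\log^2N$.*

**Proof.** Condition on an $H$ satisfying the bounds above. The rows of $A=M/\sqrt N$ are then independent. Written as columns, they are
$$A_i=a_ib/\sqrt N+f_i,\qquad f_i=T\zeta_i,\qquad T=[\tilde H^T\Pi_0/\sqrt{12},\ \tau I]/\sqrt N,$$
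where $\zeta_i^T$ is row $i$ of $[\sqrt{12}\tilde W,G]$. We have $\|T\|\le C$ and $\|T\|_F^2\ge cR$. We intersect all events below with the event of Lemma 4.1.

Let $z=\lambda+\mathrm i\eta$, with $0\le\lambda\le CN$ and $1\le\eta\le N$. Put $\mathcal R=(A^TA-z)^{-1}$, and define $\mathcal R_i$ in the same way with row $i$ deleted. Set
$$h=\operatorname{tr}(T^T\mathcal RT),\qquad\psi=\eta\operatorname{Im}h=\eta^2\|\mathcal RT\|_F^2,\qquad q_i=A_i^T\mathcal R_iA_i.$$
We first show that, with probability $1-O(1/N)$, for all $i$ and $z$,
$$\eta|q_i-h|\le C\log N\sqrt{1+\psi}.\tag{4.18}$$

The matrix $\mathcal R-\mathcal R_i$ has rank at most one and norm at most $2/\eta$. Deleting row $i$ therefore changes $\eta h$ and $\psi$ by $O(1)$. Apply (F2) to the real and imaginary parts of $T^T\mathcal R_iT$, which is independent of $\zeta_i$. This gives (4.18) with $f_i^T\mathcal R_if_i$ in place of $q_i$, on any fixed grid of polynomial size. All quantities are $N^{O(1)}$-Lipschitz in $z$, so the bound extends to every $z$. Taking imaginary parts gives
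$$\eta\|\mathcal R_if_i\|\le C\log N\sqrt{1+\psi}.$$

To restore the mean, let $v$ be the top right singular vector of $A$ with row $i$ deleted. Its squared singular value is $\lambda'\asymp R^2N$. Write $a_ib/\sqrt N=\alpha v+w$ with $w\perp v$, so $|\alpha|\le R$. With row $i$ deleted, both $M$ and $F$ have norm $O(N)$ on $v^\perp$. Hence $\sqrt{RN}\,\|(I-vv^T)b\|\le CN$, and so $\|w\|\le C$. Now
$$q_i-f_i^T\mathcal R_if_i=2w^T\mathcal R_if_i+w^T\mathcal R_iw+\frac{\alpha^2+2\alpha v^Tf_i}{\lambda'-z}.$$
As $\|f_i\|\le C\sqrt R$, the last term is $O(1/N)=O(1/\eta)$. This proves (4.18).

Put $\psi_0=C_1\log^2N$, with $C_1$ large. If $\psi\ge\psi_0$, then (4.18) gives $|q_i-h|\le\frac12\operatorname{Im}h$ for all $i$. By the Sherman–Morrison formula,
$$\eta\|\mathcal RA_i\|^2=\operatorname{Im}(A_i^T\mathcal RA_i)=\frac{\operatorname{Im}q_i}{|1+q_i|^2}.$$
These $N$ numbers are therefore within a factor $27$ of one another, and each is at most $2\eta/\psi$.

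To bound their sum, split
$$A=Av_1v_1^T+N^{-1/2}ab^T(I-v_1v_1^T)+N^{-1/2}F(I-v_1v_1^T).$$
The first term contributes $O(\sqrt N)$ to $\eta\|A\mathcal R\|_F$, since $\sigma_1^2/N\asymp R^2N$. So does the second, which has rank at most one and norm $O(\sqrt N)$. The third contributes $O(\sqrt{N\psi})$, because $F/\sqrt N=[\sqrt{12}\tilde W,G]\,T^T$. Hence $\eta^2\|A\mathcal R\|_F^2\le CN\psi$.

Fix $m\ge2$ and take $\lambda=\sigma_m^2/N$. Whenever $\psi\ge\psi_0$, we have shown that
$$(A_i^Tv_m)^2\le\eta^2\|\mathcal RA_i\|^2\le\min\{C\psi,\ 2\eta^2/\psi\}.$$
At $\eta=N$ we have $\psi\ge c(\|T\|_F^2-\|T\|^2)\ge\psi_0$. So either $\psi\ge\psi_0$ at $\eta=1$, or $\psi=\psi_0$ at some intermediate $\eta$. In both cases $|A_i^Tv_m|\le C\log N$. By Lemma 4.1,
$$\sigma_m|u_m(i)|\le C\sqrt N\log N\le C(\log N)\,\sigma_2u_1(i).$$
Transposing the model gives the bound for $v_m$. **Q.E.D.**

**Theorem 4.1** *There are constants $c_0,c_1,C>0$ such that the following holds under (4.16) and (4.17). Use the start of Section 2 with $\delta=c_1(\log N)^{-3/2}$. With probability $1-O(1/N)$ over the data and the start:*

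1. *For a given $\rho\in[CK,N^2]$, Algorithm 1 converges R-linearly to a global minimizer of (1.1), with product $M_K$.*
2. *Algorithm 2 does the same. For every $0<\gamma<1/2$, it reaches $\|X^rY^r-M_K\|\le\gamma$ within $N^{O(1)}\log(1/\gamma)$ iterations.*

**Proof.** Take $\varepsilon=1/N$. Lemmas 4.1 and 4.2 give $\mu\ell\le C\log^3N$ and $\sigma_1/\sigma_2\ge cR$. Choosing first $c_1$ and then $c_0$ small gives (3.15). Apply Theorem 3.1, using $(\sigma_{K+1}/\sigma_K)^2\le1-g$. **Q.E.D.**

### 4.2. The scope of Theorem 3.1

We end with two examples. The first shows that the start cannot be arbitrary. The second shows that the requirement on $\sigma_1/\sigma_2$ has the right order in $K$, up to logarithms, for the conclusion $XY=M_K$.

**Proposition 4.1** *For all large $K$ there are positive matrices of rank $K$, with $p_2=0$ and $g,\theta\ge K^{-O(1)}$, of each of the following kinds:*

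1. *$\mu=O(1)$ and $\sigma_1/\sigma_2\asymp K^2$, so that Theorem 3.1 applies with $\rho=C_*K$ and $\varepsilon=1/K$, but (1.1) has a non-global local minimizer that gives a fixed point of both algorithms.*
2. *$\mu=O(\log K)$ and $\sigma_1/\sigma_2\ge cK$, but $M_K=M$ has no nonnegative factorization of inner dimension $K$.*

**Proof.** *Part 1.* We use a factorization that is rigid in the sense of [20]. Let $\mathbf e_i$ be the coordinate vectors of $\mathbb R^K$. Let $f_1,\dots,f_{K-1}$ be the orthonormal cosine basis of $\mathbf 1^\perp$, whose entries are at most $\sqrt{2/K}$ in size.

Take $X=\mathbf 1\mathbf 1^T-I$. Let $Y$ have the columns $\mathbf 1-\mathbf e_i+\mathbf e_j$ for $i\ne j$, and $\mathbf 1\pm(\sqrt m/K)f_m$ for $1\le m<K$. Let $\nu$ be the indicator matrix of the zeros of $Y$. Then $\nu Y^T=KX$. Put $M=XY-\tau X^{-1}\nu$, with $\tau>0$ small. At $(X,Y)$,
$$\nabla_Xf=\tau KI,\qquad\nabla_Yf=\tau\nu.$$
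So $(X,Y)$ is a strictly complementary KKT point with factors of full rank. It is therefore a fixed point of both algorithms, with $Z=XY$ and $\Lambda=M-XY$ in Algorithm 1.

Remove the scaling freedom by fixing the column sums of $X$. Critical directions $(\dot X,\dot Y)$ vanish at the zeros of $(X,Y)$. Suppose $\dot XY+X\dot Y=0$, so that $\dot X=XB$ and $\dot Y=-BY$ for some $B$. Row $i$ of $B$ is orthogonal to the vectors $\mathbf 1-\mathbf e_i+\mathbf e_j$, $j\ne i$, which span $\mathbf e_i^\perp$. Thus $B$ is diagonal, and the column sums force $B=0$.

The Hessian form is $\|\dot XY+X\dot Y\|_F^2+2\tau\langle X^{-1}\nu,\dot X\dot Y\rangle$. For small $\tau$ it is therefore positive definite on critical directions, and $(X,Y)$ is a local minimizer. It has $f>0$, whereas $M>0$ has the exact factorization $I\cdot M$.

At $\tau=0$ the vectors $u_1,v_1$ are constant and $\sigma_1\asymp K^{5/2}$. The other left singular vectors are the $f_m$, with squared singular values $2K+2m/K^2$. The entries of $f_m^TM$ are $O(K^{-1/2})$, and $Q\asymp K^2$. The stated parameter bounds follow, and they persist for small $\tau$.

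*Part 2.* Let $N=Q=2K$ and $u=\mathbf 1/\sqrt N$. Let $f_1,\dots,f_{K-1}$ be a uniformly random orthonormal system in $u^\perp$. With high probability its entries are $O(\sqrt{\log K/K})$.

Kashin's theorem [21] says that, with high probability, $\|x\|\le C_2\|x\|_1/\sqrt N$ on a random subspace of dimension $N/2$. Intersecting that subspace with $u^\perp$, we may assume this bound on the span of the $f_m$. Set
$$M=\sigma_1uu^T+\sum_m\pm\Big(1-\frac m{2K}\Big)f_mf_m^T,\qquad\sigma_1=\frac K{20C_2^2}.$$
By Hoeffding's inequality, some choice of signs makes all entries of the sum $o(1)$. Then $M>0$, and the parameter bounds hold.

Suppose $M=\sum_{l=1}^Kx_ly_l^T$ with $x_l,y_l\ge0$. As $M$ has rank $K$, we can write $x_l=\alpha_lu+\tilde x_l$ and $y_l=\beta_lu+\tilde y_l$, with $\tilde x_l,\tilde y_l$ in the span of the $f_m$. Nonnegativity gives $\|\tilde x_l\|_1\le2\alpha_l\sqrt N$. Hence $\|\tilde x_l\|\le2C_2\alpha_l$, and likewise $\|\tilde y_l\|\le2C_2\beta_l$. Taking the nuclear norm of $M-M_1=\sum_l\tilde x_l\tilde y_l^T$, we get
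$$\frac{K-1}2\le4C_2^2\sum_l\alpha_l\beta_l=4C_2^2\sigma_1=\frac K5,$$
a contradiction. **Q.E.D.**
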